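\documentclass[twocolumn]{article}

\usepackage[margin=1.5cm,columnsep=20pt]{geometry}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[square,numbers]{natbib}
\usepackage{mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbf{E}}

\title{Classical Policy Gradient: A Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent In 1988, Richard Sutton showed how an update that waits for a final
outcome can be accumulated one step at a time \citep{Sutton1988}. In present-day
terms, the idea can be paraphrased as follows:
\begin{quote}
    \textit{Forward and backward views: Giving each return a weight is the same
    as giving each reward the discounted sum of the weights assigned so far.}
\end{quote}
This equivalence underlies eligibility traces, including those of policy
gradient algorithms \citep{Kimura1998,Baxter2001}. We use it to give a short
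proof of the gradient formula of Thomas, Jordan, Chandak, Nota, and Kostas
\citep{Thomas2019}.

Their formula concerns an episodic Markov decision process with finite horizon
$h\geq1$, discount $\gamma\in[0,1]$, and a policy $\pi$ that is differentiable
in $\theta\in\mathbb R^n$.\footnote{Notation and Markov assumptions are those of
MDPNv1 \citep{MDPN}. In particular, only $\pi$ depends on $\theta$, and $S_h$ is
almost surely the terminal absorbing state, where rewards are zero.} Let
$v_\theta(s)$ and $q_\theta(s,a)$ be the expected values of
$\sum_{k\geq0}\gamma^kR_{t+k}$ given $S_t{=}s$ and given $(S_t,A_t){=}(s,a)$,
respectively. The \emph{classical objective function} is
$f(\theta)=\sum_s d_\theta(s)v_\theta(s)$, where
$d_\theta(s)=\frac1h\sum_{t=0}^{h-1}\Pr(S_t{=}s|\theta)$. With
$\psi_i=\partial\ln(\pi(S_i,A_i,\theta))/\partial\theta$, their theorem is that
\begin{equation}
    \label{eq:main}
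    \nabla f(\theta)=\E\left[\frac1h\sum_{t=0}^{h-1}q_\theta(S_t,A_t)
    \sum_{i=0}^{t}w(i,t)\,\psi_i\,\middle|\,\theta\right],
\end{equation}
where $w(i,t)=1$ for $i<t$, and $w(t,t)=c_t\coloneqq\sum_{k=0}^{t}\gamma^k$.
That is, $c_t$ is $(1-\gamma^{t+1})/(1-\gamma)$ for $\gamma<1$ and $t+1$ for
$\gamma=1$.

The original derivation, which is the only one we know of, splits $\nabla f$ by
the product rule. For $\partial v_\theta/\partial\theta$ it imports the policy
gradient theorem \citep{Sutton2000}, then collapses and reorders a five-fold
sum. For $\partial d_\theta/\partial\theta$ it makes a separate likelihood-ratio
calculation. The two results are then merged.

We avoid the split by removing the value function \emph{before} differentiating.
Telescoping the Bellman equation shows that $f$ is a weighted sum of rewards,
\begin{equation}
    \label{eq:rewards}
    f(\theta)=\frac1h\sum_{t=0}^{h-1}c_t\,\E[R_t|\theta],
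\end{equation}
with weights that do not depend on $\theta$. The likelihood-ratio rule
\citep{Williams1992} differentiates this sum, and the same telescoping identity
turns the result into \eqref{eq:main}. The supplementary material below proves
each of these steps. Neither $v_\theta$ nor $d_\theta$ is differentiated, the
policy gradient theorem is not used, and no nested sums over time are reordered.
Both cases of $w$ come from the single relation $c_t-\gamma c_{t-1}=1$.

The tools are not new. The closest work is that of Nota
\citep[Lemma 1]{Nota2022}, who telescopes the Bellman equation to express the
expected undiscounted return, $J$, through discounted values. Tang et al.\
\citep[Lemma 1]{Tang2021} gave this identity earlier. In our notation it reads
$J=\gamma\rho+(1-\gamma)hf$, where $\rho(\theta)=\E[v_\theta(S_0)|\theta]$ is
the start-state objective, so for $\gamma<1$ it is equivalent to
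\eqref{eq:rewards}. Both papers go on to apply the product rule. Furmston and
Lever \citep[Section 7.1]{Furmston2013} rewrite the reward with the Bellman
equation when deriving $\nabla\rho$. Our contribution is the observation that
one telescoping identity, used once before and once after differentiating,
yields all of \eqref{eq:main}.

The proof also shows where the weights come from. Given any constants $b_t$,
redefine $c_t=\gamma c_{t-1}+b_t$ with $c_{-1}=0$, which is the on-policy
follow-on recursion of emphatic methods \citep{Sutton2016}. The same lines then
show that $\frac1h\sum_{t<h}b_t\E[v_\theta(S_t)|\theta]$ has gradient
\eqref{eq:main} with $w(t,t)=c_t$ and $w(i,t)=b_t$ for $i<t$. Taking
$b=(h,0,\dots,0)$ gives the finite-horizon policy gradient theorem for $\rho$.

A shorter proof does not make $\nabla f$ easier to estimate, and it suggests two
questions: \textbf{1)} When is it better to estimate $\nabla f$ from rewards, by
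way of \eqref{eq:rewards}, than from learned action-values, by way of
\eqref{eq:main}? \textbf{2)} Does some nonconstant choice of $b_t$ give an
objective that behaves better under function approximation than both $f$ and
$\rho$?

\vspace{0.2cm}
\hrule
\renewcommand{\bibsection}{}
\setlength{\bibsep}{0pt plus 0.3ex}
\onecolumn
\begin{center}
    {\Large Supplementary Material}
\end{center}

\noindent We prove \eqref{eq:main}, writing sums as for finite state and action
sets; the last paragraph covers other sets. Rewards may be random, with finite
means $r(s,a)$. All expectations are under $\theta$. Let
\[
    T_t=(S_0,A_0,\dots,S_t,A_t),\qquad
    Q_t=q_\theta(S_t,A_t),\qquad
    Z_t=\psi_0+\dots+\psi_t,
\]
and set $Z_{-1}=0$ and $c_{-1}=0$, so that $c_t-\gamma c_{t-1}=1$ for every
$t\geq0$.

We start with the telescoping identity. By the Markov property, $Q_t$ is the
expected discounted return from time $t$ given all of $T_t$. Separating the
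first reward from that return gives the Bellman equation,
$Q_t=\E[R_t+\gamma Q_{t+1}|T_t]$. So, if each $X_t$ is a scalar or vector
function of $T_t$, and $X_{-1}=0$, then
\begin{equation}
    \label{eq:telescope}
    \sum_{t=0}^{h-1}\E[R_tX_t]
    =\sum_{t=0}^{h-1}\E\big[(Q_t-\gamma Q_{t+1})X_t\big]
    =\sum_{t=0}^{h-1}\E\big[Q_t(X_t-\gamma X_{t-1})\big].
\end{equation}
The first equality conditions on $T_t$. The second shifts an index by one, and
leaves no boundary terms because $Q_h=0$ and $X_{-1}=0$. Taking $X_t=c_t$ in
\eqref{eq:telescope} proves \eqref{eq:rewards} for every $\theta$:
\[
    \sum_{t=0}^{h-1}c_t\E[R_t]=\sum_{t=0}^{h-1}\E[Q_t]
    =\sum_{t=0}^{h-1}\E[v_\theta(S_t)]=hf(\theta).
\]

Next we differentiate one expected reward. The probability that $T_t$ equals
$\tau=(s_0,a_0,\dots,s_t,a_t)$ is $\prod_{i=0}^t\pi(s_i,a_i,\theta)$ times a
factor that does not depend on $\theta$. Its gradient is therefore the
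probability itself times the value of $Z_t$ on $\tau$.\footnote{Trajectories of
probability zero contribute nothing, since a nonnegative differentiable function
has zero gradient wherever it vanishes. So $\pi$ need not be positive.} Since
$\E[R_t|T_t]=r(S_t,A_t)$,
\begin{equation}
    \label{eq:score}
    \nabla\E[R_t]=\sum_\tau r(s_t,a_t)\,\nabla\Pr(T_t{=}\tau|\theta)=\E[R_tZ_t].
\end{equation}

Finally, we differentiate \eqref{eq:rewards} using \eqref{eq:score}, and apply
\eqref{eq:telescope} with $X_t=c_tZ_t$:
\[
    h\nabla f(\theta)
    =\sum_{t=0}^{h-1}\E[R_t\,c_tZ_t]
    =\sum_{t=0}^{h-1}\E\big[Q_t(c_tZ_t-\gamma c_{t-1}Z_{t-1})\big]
    =\sum_{t=0}^{h-1}\E\big[Q_t(Z_{t-1}+c_t\psi_t)\big],
\]
where the last step uses $Z_t=Z_{t-1}+\psi_t$ and $c_t-\gamma c_{t-1}=1$.
Because $Z_{t-1}+c_t\psi_t=\sum_{i=0}^tw(i,t)\psi_i$, this is \eqref{eq:main},
and the proof is complete.

Notice that finiteness of the state and action sets served only to make the
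expectations exist and to move the gradient inside the sum in \eqref{eq:score}.
For countable or continuous sets, the proof is unchanged, with integrals in place
of sums where needed, whenever the expectations exist and this exchange is valid.
Regularity of this kind is implicit in \citep{Thomas2019}. For example, it
suffices that rewards are bounded and that, throughout a neighborhood of
$\theta$, the policy's density satisfies
$\pi+\|\partial\pi/\partial\theta\|\leq g(s,a)$, where
$\sup_s\int g(s,a)\,\mathrm da<\infty$. Then the gradient of
$\prod_{i=0}^t\pi(s_i,a_i,\theta)$ has norm at most
$(t+1)\prod_{i=0}^tg(s_i,a_i)$, which is integrable against the initial-state and
transition distributions. Hence $\E\|Z_t\|<\infty$, and dominated convergence
gives \eqref{eq:score}.

\end{document}
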